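# AN APPROXIMATION DICHOTOMY FOR SEPARABLE CONCAVE PROGRAMMING WITH FEW CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a separable convex function of $n$ bounded variables under linear constraints of rank $m$ in these variables. The terms are accessed through approximate values. The chord relaxation gives a feasible point with error at most $md$, where $d$ is the largest distance between a term and its chord. Call a family of terms *balanced* if, on every interval, the cut point of largest distance bisection (**LDB**) stays a fixed fraction away from both ends. For a balanced family and fixed $m$, we find an exactly feasible point with error at most $\varepsilon d$ in time polynomial in the input length and $1/\varepsilon$. The degree in the input length does not depend on $m$, and the number of search nodes does not depend on $n$. For every other family and every $m\ge2$, no polynomial time algorithm guarantees an error below $\lfloor m/2\rfloor d$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Quadratic and power costs fall on the first side, logarithmic and piecewise linear costs on the second.

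*Mathematics subject classification:* 90C26, 90C60, 68W25.

*Key words:* Separable concave programming, Largest distance bisection, Approximation scheme, Duality gap, Computational complexity.

## 1. Introduction

Planning and portfolio models with economies of scale often have very many variables and few coupling constraints. This paper considers such problems in the form

$$\max\Big\{f(x,y)=\sum_{i=1}^n f_i(x_i)+c^Ty\ \Big|\ Ax+Dy\le b,\ l\le x\le u\Big\},\qquad(\mathbf{SCP})$$

where the $f_i$ are continuous and convex, the feasible set $P$ is a nonempty polytope, and $\operatorname{rank}A\le m$ with $m\ge1$. The bounds on $x$ do not count towards $m$, and $D$ is unrestricted. Problems with $m$ constraints and problems with $m$ nonlinear variables are both included.

Falk and Soland [7] solved (SCP) by branch and bound, replacing each $f_i$ by its chord. Shectman and Sahinidis [14] gave a finite version with range reduction. Xue, Xu and Xu [17] introduced largest distance bisection (**LDB**), which cuts an interval where the chord is farthest from the function. On random problems with one constraint and up to 10000 variables they observed few iterations. Their work raises the question of which large scale problems (SCP) can be solved efficiently, and whether the size of the search can be independent of $n$.

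Let $d$ be the largest distance between an $f_i$ and its chord. A vertex solution of the chord relaxation has error at most $md$. Estimates of this type are due to Aubin and Ekeland [1], and Udell and Boyd [15] and Dubois-Taine and d'Aspremont [6] gave algorithms that attain them for general separable problems. Vavasis [16] obtained arbitrary accuracy for quadratic programs with few negative eigenvalues, and for separable quadratic programs with one constraint. For integer programs with $m$ rows, Brinkop et al. [4] gave a scheme which takes time exponential in $1/\varepsilon$ and slightly violates the constraints. Without such violation, even the two-row knapsack problem has no efficient approximation scheme unless $\mathrm{FPT}=\mathrm{W}[1]$ (see [11]).

In this paper we show that the position of the LDB cut point decides the question. The convergence proof in [17] keeps this point away from the ends of the interval by a fraction that depends on the tolerance and on a Lipschitz constant. We call a family of functions *balanced* if one fraction serves for all its members and all intervals. In the model of approximate function values described in Section 2, we prove the following alternative.

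- If the family is balanced, an exactly feasible point with error at most $\varepsilon d$, $0<\varepsilon\le1/2$, can be found in time $\varepsilon^{-C}L^{O(1)}$. Here $L$ is the input length and $C$ depends only on $m$ and the family. The search has at most $\varepsilon^{-C}$ nodes (Theorem 4.3).
- If the family is not balanced and $m\ge2$, no polynomial time algorithm guarantees an error below $\lfloor m/2\rfloor d$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The guarantee of the first linear program is then optimal up to a constant factor (Theorem 2.3).

No interior point, sign condition or condition number is assumed. We know of no earlier published scheme of this kind, even for quadratic terms and two equations. Exact feasibility comes from a repair procedure whose cost is bounded by a power of the residual, independently of $n$ and $A$.

Section 2 introduces balanced families and proves the hardness result. Section 3 gives a branching algorithm for nearly feasible 0–1 points. Section 4 gives the repair procedure and the approximation scheme. Section 5 treats random test problems, and Section 6 concludes.

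## 2. Balanced Families

Let $\mathcal F$ be a family of continuous convex functions, each defined on an interval.

**Definition 2.1.** *Let $F\in\mathcal F$, and let $p,q$ be points of its domain, in either order, between which $F$ is not affine. The function*
$$t\mapsto(1-t)F(p)+tF(q)-F((1-t)p+tq),\qquad 0\le t\le1,$$
*divided by its maximum, is a **shape** of $\mathcal F$. The family is **$\theta$-balanced**, $0<\theta\le1/2$, if every maximum point of every shape lies in $[\theta,1-\theta]$. It is **balanced** if this holds for some $\theta$.*

A shape is concave, vanishes at 0 and 1, and has maximum 1. Its maximum points are the LDB cut points. Related conditions on sections of convex functions occur in the theory of the Monge–Ampère equation (see [9]).

Convex quadratics have the single shape $4t(1-t)$. Convex polynomials of degree at most $k$ are $1/(2k^2)$-balanced, since Markov's inequality bounds the slope of a shape by $2k^2$.

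Each of the functions $x^p$ ($p>1$), $-x^p$ ($0<p<1$) and $x\log x$ on $[0,\infty)$ is balanced. Indeed, up to reflection its shape depends only on the ratio of the endpoints. The dependence is continuous on $[0,1)$ in the uniform norm, with limit $4t(1-t)$ at 1, so the shapes are equicontinuous.

A piecewise linear function with a kink is not balanced. Neither is $-\log x$ on $(0,\infty)$, whose shape on $[1,R]$ has its maximum at $1/\log R-1/(R-1)$.

After scaling the variables and dropping a constant, (SCP) has $x\in[0,1]^n$ and
$$f(x,y)=g(x,y)-\sum_{i=1}^n d_i\varphi_i(x_i),\qquad g(x,y)=s^Tx+c^Ty,\tag{2.1}$$
where $d_i\ge0$ and the $\varphi_i$ are shapes. We assume $d=\max_i d_i>0$.

An *instance over $\mathcal F$* consists of rational data $A,D,b,c,s,d_i$ of total length $L$, together with shapes $\varphi_i$ of $\mathcal F$. An algorithm may submit a rational $t$ and a positive integer $k$, and receives a multiple of $1/k$ within $1/k$ of $\varphi_i(t)$. This costs $k$ plus the length of $t$. Charging $k$ rather than $\log k$ only strengthens our positive result. In the negative result it prevents the remote digits of an arbitrary function from serving as a source of information. For quadratic terms everything is explicit.

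A coordinate is *fractional* if it lies strictly between 0 and 1. A vertex of $P$ has at most $m$ fractional $x$-coordinates, because the corresponding columns of $A$ are independent. Hence the maxima $f^*$ and $g^*$ over $P$ satisfy
$$g^*-md\le f^*\le g^*.\tag{2.2}$$

**Lemma 2.2.** *If $\mathcal F$ is $\theta$-balanced, then every shape satisfies*
$$|\varphi(t)-\varphi(t')|\le6|t-t'|^\alpha,\qquad \alpha=\frac{\log(1-\theta)}{2\log\theta}.\tag{2.3}$$

*Proof.* Put $t_0=1$. Given $t_k$, let $S_k=\varphi(t_k)/t_k$ and let $\Delta_k$ be the maximum of $\varphi(t)-S_kt$ on $[0,t_k]$. Let $t_{k+1}$ be a maximum point, taking the midpoint if $\Delta_k=0$. Then $t_{k+1}\ge\theta t_k$, $S_0=0$, $\Delta_0=1$, and $S_{k+1}=S_k+\Delta_k/t_{k+1}$. As in [17, Lemma 3.4],
$$\Delta_{k+1}\le\Delta_k+(S_k-S_{k+1})t_{k+2}=\Delta_k\Big(1-\frac{t_{k+2}}{t_{k+1}}\Big)\le(1-\theta)\Delta_k.$$
Thus $\Delta_k\le(1-\theta)^k$ and $S_k\le2\theta^{-k}$. If $\theta^{2k+2}<t\le\theta^{2k}$, then $t\le t_k$ and
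$$\varphi(t)\le\Delta_k+S_kt\le3(1-\theta)^k\le6t^\alpha.$$
The same bound holds for $\varphi(1-t)$. Concavity gives $-\varphi(1-t)\le\varphi(t'+t)-\varphi(t')\le\varphi(t)$ for $0\le t'\le1-t$, which proves (2.3). ∎

An unbalanced family can imitate a fixed charge. This gives the negative half of the dichotomy.

**Theorem 2.3.** *Let $\mathcal F$ be unbalanced and let $m\ge2$ be fixed. Suppose that an algorithm, in time polynomial in $L$, returns for every instance over $\mathcal F$ with $\operatorname{rank}A\le m$ a feasible point with $f>f^*-\lfloor m/2\rfloor d$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Consider a subset sum instance of length $\ell$, with positive integers $w_1,\dots,w_n$ and target $w_0$. Choose a shape $\varphi$, depending only on $\ell$, with a maximum point $h\le1/(4\ell2^\ell)$. By concavity, $\varphi(t)\ge1-t$ on $[h,1]$. For $k=0,\dots,n$ consider
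$$\max\Big\{-\sum_i\varphi(x_i)\ \Big|\ \sum_ix_i=k,\ \sum_iw_ix_i=w_0,\ x\in[0,1]^n\Big\}.\tag{2.4}$$

Suppose $x$ is feasible and $\sum_i\varphi(x_i)<1$. With $J=\{i\mid x_i\ge h\}$ we have
$$0\le\sum_{i\in J}(1-x_i)=|J|-k+\sum_{i\notin J}x_i<1.$$
The last sum is at most $nh<1$, so $|J|=k$. Hence $x$ is within $\ell_1$-distance $2nh\le2^{-\ell-1}$ of the indicator vector of $J$. The integer $\sum_{i\in J}w_i-w_0$ then has absolute value at most $1/2$, so it is zero. Thus rounding $x$ solves the subset sum instance.

For each $k$ for which (2.4) is feasible, run the algorithm on $\lfloor m/2\rfloor$ disjoint copies of (2.4). If a solution with $k$ elements exists, then $f^*=0$, and in some copy the returned point has $\sum_i\varphi(x_i)<1$. Rounding and checking therefore decide subset sum.

It remains to answer the questions about $\varphi$. Let $T$, a polynomial in $\ell$, bound the running time. Each set $\{t\mid\varphi(t)\ge j/(2T)\}$, $0\le j\le2T$, is an interval. Record the least and greatest rational of length at most $T$ in it, if there is one. This table has polynomial size and depends only on $\ell$. It determines $\varphi$ within $1/(2T)$ at every point that can be queried, which suffices. ∎

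For $\mathcal F=\{|x|\}$ the shape is an explicit tent function. No table is needed, and the conclusion is $\mathrm P=\mathrm{NP}$.

## 3. A Branching Algorithm for 0–1 Points

For a vector or matrix, $|\cdot|$ denotes the largest absolute entry, and distances refer to this norm. In Sections 3 and 4, $C$ and the constants in $O(\cdot)$ are computable and depend only on the number of rows, $r$ or $m$. Constants in exponents are absolute. We use three known facts.

1. Any finite set of rational vectors contains a basis of its span in which all its members have coordinates in $[-2,2]$. Such a basis, called a *spanner*, can be found in polynomial time by exchanges that double the determinant [2].
2. (Dirichlet) For $\beta\in\mathbb R^r$ and an integer $K\ge2$, there is $q\in\{1,\dots,K^r\}$ such that $q\beta$ is within $1/K$ of an integer vector.
3. A rational linear system with $r$ integer variables and any number of real variables can be solved in time $C$ times a polynomial of absolute degree in its length [12], [5]. Lattice bases and integer solutions of linear equations can be computed in polynomial time [13].

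Let $V$ be a rational matrix with columns $v_1,\dots,v_n\in\mathbb R^r$. Part (a) of the next lemma is classical, and part (b) is the rounding used in [4].

**Lemma 3.1.** *Let $x\in[0,1]^n$ be rational. In each case below, $z\in\{0,1\}^n$ can be found in polynomial time.*

*(a) If all $|v_i|\le\sigma$, there is $z$ with $|V(z-x)|\le r\sigma$.*

*(b) Suppose the indices are divided into classes, vectors in one class are within $\sigma$ of each other, and $x$ has integer class sums. Then there is $z$ with the same class sums and $|V(z-x)|\le2r\sigma$.*

*Proof.* For (a), pass to a vertex of $\{x'\in[0,1]^n\mid Vx'=Vx\}$ and round its at most $r$ fractional coordinates.

For (b), also fix the class sums. If a vertex has $k$ fractional coordinates, they lie in at most $k/2$ classes. Hence $k\le r+k/2$, that is, $k\le2r$. Round them while keeping the class sums. The changes in each class add up to zero, so the error is at most $k\sigma$. ∎

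Now assume $|v_i|\le2$. Let $W\subset\mathbb R^r$ be a polytope, given as an affine image of an explicit rational polytope. We seek $z\in\{0,1\}^n$ with $Vz$ near $W$. The method of [4] has one integer variable for each class of similar columns. We shall need only $r$ integer variables.

Fix an integer $K\ge2$ and put
$$\sigma=\frac1K,\quad N=(4K)^r,\quad T=4N^2K^{2r},\quad \frac1\nu=2^{r+1}(r+1)!\,(2TK)^r,\quad M=\frac T\nu+4TN.$$
Divide $[-2,2]^r$ into $N$ cells of side $\sigma$.

A *node* consists of a set $I$ of free indices and 0–1 values for the other indices. Let $u$ be the sum of the columns fixed at 1. A *class* of the node is the set of free indices whose columns lie in one cell, if this set is nonempty. For $x\in\mathbb R^I$ write $Vx=\sum_{i\in I}x_iv_i$, and for a class $Z$ define
$$Q=\{x\in[0,1]^I\mid \operatorname{dist}(u+Vx,W)\le(r+3)\sigma\},\qquad \mu_Z(x)=\sum_{i\in Z}\min(x_i,1-x_i).$$
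A node can be solved directly if every class can be made very fractional.

**Lemma 3.2.** *Suppose $I\ne\emptyset$ and $\max_Q\mu_Z>T$ for every class $Z$. Then there is a linear system with at most $r$ integer variables which is solvable whenever $Q$ contains a 0–1 point. Any of its solutions yields $z'\in\{0,1\}^I$ with $\operatorname{dist}(u+Vz',W)\le10r^2\sigma$. Both constructions take time polynomial in $N$ and the length of the data.*

*Proof.* Let the classes be $Z_1,\dots,Z_{N'}$, and let $\kappa(x)\in\mathbb R^{N'}$ be the vector of class sums. The functions $\mu_{Z_j}$ are concave and nonnegative. The average $\bar x\in Q$ of their maximizers therefore has $\mu_{Z_j}(\bar x)\ge T/N$ for all $j$.

Put $\mu_i=\min(\bar x_i,1-\bar x_i)$. Define $E:\mathbb R^{N'}\to\mathbb R^I$ by $(E\Delta)_i=\Delta_j\mu_i/\mu_{Z_j}(\bar x)$ for $i\in Z_j$. Then
$$\kappa(E\Delta)=\Delta,\qquad |(E\Delta)_i|\le\frac{|\Delta|\,\mu_i}{4NK^{2r}}.\tag{3.1}$$

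The columns of $U=VE$ are averages of columns of $V$, so $|U|\le2$. Number them so that the first $\rho\le r$ form a spanner. For $j>\rho$, apply Dirichlet's theorem to the coordinates of column $j$ in this spanner. We obtain an integer vector
$$\gamma_j=q_je_j-\sum_{k\le\rho}c_{jk}e_k,\qquad q_j\ge1,\quad|\gamma_j|\le2K^r,\quad|U\gamma_j|\le2r\sigma.$$
Let $\pi$ project $\mathbb R^{N'}$ onto $\mathbb R^\rho=\operatorname{span}(e_1,\dots,e_\rho)$ along the span of the $\gamma_j$. Then $\pi(\mathbb Z^{N'})$ is a rational lattice containing $\mathbb Z^\rho$. The required system is
$$\frac{\mu_i}{2K^r}\le x_i\le1-\frac{\mu_i}{2K^r},\qquad \operatorname{dist}(u+Vx,W)\le(3r+3)\sigma,\qquad \pi\kappa(x)\in\pi(\mathbb Z^{N'}).\tag{3.2}$$
In a basis of the lattice, the last condition needs $\rho$ integer variables.

Suppose $z\in Q$ is a 0–1 point. Dirichlet's theorem, applied to $K^{-r}\pi\kappa(\bar x-z)$, gives $\tau\in[K^{-r},1]$ and $\Delta\in\mathbb R^\rho$ with $|\Delta|\le\sigma$ and $\tau\pi\kappa(\bar x-z)-\Delta\in\mathbb Z^\rho$. Put
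$$x=z+\tau(\bar x-z)-E\Delta.$$
This point satisfies the lattice condition. The point $z+\tau(\bar x-z)$ lies in $Q$, and its $i$th coordinate lies in $[\tau\mu_i,1-\tau\mu_i]$. By (3.1) and $|U\Delta|\le2r\sigma$, the other conditions of (3.2) hold as well.

Conversely, let $x$ solve (3.2). Compute a representation $\kappa(x)=\kappa^0+\sum_jt_j\gamma_j$ with $\kappa^0$ integral. Apply Lemma 3.1(a) to the vectors $U\gamma_j$ and the fractional parts of the $t_j$. It gives integers $t'_j$ such that $\Delta'=\sum_j(t'_j-t_j)\gamma_j$ satisfies
$$|\Delta'|\le2NK^r,\qquad|U\Delta'|\le2r^2\sigma.$$
By (3.1), $x+E\Delta'$ lies in $[0,1]^I$ and has integer class sums. Round it by Lemma 3.1(b). The resulting distance from $W$ is at most $(3r+3+2r^2+2r)\sigma\le10r^2\sigma$. ∎

Other nodes are branched. To *branch on* $(J,z^0)$, where $J\subseteq I$ and $z^0\in\{0,1\}^I$, first add to $J$ every class with at most $4T$ members outside $J$. This adds at most $4TN$ indices.

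Next consider all assignments on $J$ that differ from $z^0$ in at most $M$ places. Round the entries of the columns to multiples of $\sigma/(2M)$. The *state* of an assignment is its number of changes together with the signed sum of the rounded columns changed. Dynamic programming over $J$ finds one assignment for each attainable state. These assignments define the children, whose free set is $I\setminus J$.

There are $(CK)^{O(r^3)}$ children, and all their classes have more than $4T$ members. Assignments with the same state have true sums within $\sigma$ of each other.

**Algorithm 1. The Branching Algorithm**

**Step 0.** Branch the root, which has depth 0 and all indices free, on $(\emptyset,0)$.

**Step 1.** If all nodes have been examined, report failure. Otherwise select a new node. If $Q=\emptyset$, discard it and repeat Step 1. If $I=\emptyset$, return its assignment.

**Step 2.** Maximize $\mu_Z$ over $Q$ for every class $Z$. If all maxima exceed $T$, go to Step 4.

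**Step 3.** Choose $Z$ with $\max_Q\mu_Z\le T$. By linear programming duality, find $\lambda\in\mathbb R^r$ such that
$$\mu_Z(x)+\lambda^T(u+Vx-w-e)\le T\tag{3.3}$$
for all $x\in[0,1]^I$, $w\in W$ and $|e|\le(r+3)\sigma$. Put $J=\{i\in I\mid|\lambda^Tv_i|\ge\nu\}$, and let $z^0_i=1$ exactly when $\lambda^Tv_i>0$. If the depth is at most $r$, branch on $(J,z^0)$. Go to Step 1.

**Step 4.** If (3.2) is solvable, return the 0–1 point given by Lemma 3.2, together with the fixed values. Otherwise go to Step 1.

**Theorem 3.3.** *Algorithm 1 has $(CK)^{O(r^4)}$ nodes, and takes time $(CK)^{O(r^4)}$ times a polynomial of absolute degree in the length of the data. Every returned $z$ satisfies $\operatorname{dist}(Vz,W)\le10r^2\sigma$. The algorithm does not fail if some $z\in\{0,1\}^n$ has $\operatorname{dist}(Vz,W)\le\sigma$.*

*Proof.* The depth is at most $r+1$. The data of a node are a subset of the columns and a sum of columns, so their length does not compound with the depth. The first two assertions now follow from Lemma 3.2.

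Call a node of depth $k$ *good* if some $z\in\{0,1\}^I$ has $\operatorname{dist}(u+Vz,W)\le(k+1)\sigma$. The root is good, and so is one of its children. A good node has $z\in Q$, so it produces an output unless it reaches Step 3.

Suppose it reaches Step 3. Write $u+Vz=w+e^0$ with $w\in W$ and $|e^0|\le(r+2)\sigma$. Taking $e=e^0-\sigma\operatorname{sign}\lambda$ in (3.3) gives
$$\mu_Z(x)+\lambda^TV(x-z)+\sigma\|\lambda\|_1\le T\qquad\text{for all }x\in[0,1]^I.$$
We make three choices of $x$.

- The choice $x=z$ gives $\|\lambda\|_1\le TK$.
- The choice $x=z^0$ gives $\sum_{i:z_i\ne z_i^0}|\lambda^Tv_i|\le T$. So $z$ differs from $z^0$ in at most $M$ places of the enlarged set $J$, and branching produces a good child.
- The choice $x=1/2$ on $Z$ and $x=z$ elsewhere gives $\sum_{i\in Z}(1-|\lambda^Tv_i|)\le2T$. Since $Z$ has more than $4T$ members, some free index $i$ has $|\lambda^Tv_i|>1/2$.

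If the algorithm fails, there is therefore a path of good nodes of depths $1,\dots,r+1$ which all reach Step 3. Let $\lambda_k$ and $i_k$ be the multiplier and index just found at depth $k$, and consider the matrix $(\lambda_j^Tv_{i_k})_{j,k=1}^{r+1}$.

In absolute value, its entries are at most $2TK$ and its diagonal entries exceed $1/2$. Its entries with $k>j$ are below $\nu$, since $i_k$ remained free at depth $j$. By the choice of $\nu$, the diagonal term of the determinant exceeds all the other terms together. But the matrix has rank at most $r$, a contradiction. ∎

## 4. An Exactly Feasible Approximation Scheme

A small residual can be removed by moving a short distance towards a suitable other point. Such a move may make very many coordinates fractional, at a cost that grows with $n$. The following lemma replaces it by a move in which almost all coordinates stay integral.

Throughout this section, $H$ is an integer larger than a suitable constant $C$, and
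$$\eta=1/H,\qquad\delta=\eta^{\,r^2+r+3}.$$

**Lemma 4.1.** *Let $v_i\in\mathbb Q^r$, $i\in S$, satisfy $|v_i|\le2$. In time polynomial in $H^r$ and the length of the data, one can find $\tau\in[H\delta,\eta]$ and $\xi\in[0,1]^S$ such that*
$$\sum_{i\in S}\xi_iv_i=\tau\sum_{i\in S}v_i+O(\delta),\tag{4.1}$$
*and $\xi$ has at most $r+1$ fractional coordinates, each within $O(\eta)$ of 0 or 1.*

*Proof.* Adjoin auxiliary vectors $\delta e_1,\dots,\delta e_r$, which are never removed. Compute a spanner $B$ of the vectors present. If it contains original vectors, remove them, call them a *packet* with matrix $B$, and repeat. When the spanner is entirely auxiliary, all remaining original vectors have norm at most $2\delta$.

We first sort the packets into few types. Every packet matrix has $|B|\le2$ and $|\delta B^{-1}|\le2$. Hence the numbers $|\det B|$ lie in $O(\log H)$ intervals $[2^k,2^{k+1})$. For each interval let $B_0$ be the first packet matrix belonging to it. For any $B$ of that interval, $G=B_0^{-1}B$ has $|G|\le2$, because the columns of $B$ were present when $B_0$ was chosen. Also $|\det G|>1/2$, so $G^{-1}=O(1)$.

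Give two packets the same *type* if they belong to the same interval, their matrices $G$ lie in the same cell of a grid of mesh $\eta$, and their original columns occupy the same positions. There are $O(H^{r^2}\log H)$ types, hence at most $R=H^{r^2+1}$. Matrices of the same type satisfy
$$B^{-1}B'=\mathrm{Id}+O(\eta).\tag{4.2}$$

Next we discard all but $r$ types. Let type $j$ have $n_j$ packets, and let $w_j$ be the sum of all their vectors. Take a vertex solution of
$$\min\Big\{\sum_j\beta_j\ \Big|\ \sum_j\beta_jw_j=\frac1R\sum_jw_j,\ \beta\ge0\Big\}.$$
It has at most $r$ nonzero coordinates, and their sum is at most 1. Dirichlet's theorem, applied to the nonzero numbers $\eta^{r+1}\beta_jn_j$, gives $t\in[\eta^{r+1},\eta]$ and integers $k_j\ge0$ with
$$|t\beta_jn_j-k_j|\le\eta\qquad\text{for all }j.$$
Put $\tau=t/R$, which lies in $[H\delta,\eta]$. We now represent each $t\beta_jw_j$.

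If $k_j=0$, give weight $t\beta_j$ to every vector of type $j$. The representation is exact, and the weights add up to at most $r\eta$. They vanish if $\beta_j=0$.

If $k_j\ge1$, then $\eta n_j\ge k_j-\eta$, so $n_j>k_j$. Use a matrix of type $j$ as a coordinate system. By (4.2), the packet sums are $O(1)$ and are within $O(\eta)$ of each other. Apply Lemma 3.1(b) with one class and weights $k_j/n_j$. It selects $k_j$ packets whose total, in these coordinates, is within $O(\eta)$ of $(k_j/n_j)w_j$, and hence of $t\beta_jw_j$.

Let $B$ belong to a selected packet and $B'$ to an unselected packet of type $j$. By (4.2), the selected total is $t\beta_jw_j+Ba$ with $a=O(\eta)$. Put
$$p=2|a|\mathbf 1,\qquad q=a+B^{-1}B'p.$$
By (4.2), both vectors are nonnegative and $O(\eta)$, and $B'p-Bq=-Ba$.

Give weight 1 to the selected packets and 0 to the others. Then lower the weights of the original columns of $B$ by the corresponding entries of $q$, and raise those of $B'$ by the entries of $p$. Only the auxiliary columns are missing from this correction, so the weighted sum is $t\beta_jw_j+O(\delta)$.

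For the vectors in no packet, round the constant weight $\tau$ by Lemma 3.1(a), with error at most $2r\delta$. Since $\sum_jt\beta_jw_j=\tau\sum_jw_j$ and at most $r$ types were used, (4.1) holds. Moreover $\|\xi-z\|_1=O(\eta)$ for a known 0–1 vector $z$.

The function $\|\xi-z\|_1$ is affine on the cube. Fix its value and that of $\sum_i\xi_iv_i$, and pass to a vertex. At most $r+1$ fractional coordinates remain. ∎

We now prepare an instance over a $\theta$-balanced family. Scale it so that $d=1$, and put
$$P'=\{(x,y)\in P\mid g(x,y)\ge g^*-m\}.$$
By (2.2), $P'$ contains every maximizer of $f$. Compute the range of each $x_i$ on $P'$. Eliminate the variables whose range is a point, and rescale the other ranges to $[0,1]$. If no variable $x_i$ remains, the problem is a linear program. Otherwise we keep the names $x$ and $n$, and write
$$f=h-\sum_i\psi_i(x_i),$$
where $h$ is the chord overestimator on the new rectangle. Each $\psi_i$ is a shape multiplied by a number in $[0,1]$, so it satisfies (2.3).

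We have $f\le h\le g$ on $P'$. In the original scale, a vertex of $P'$ has at most $m+1$ fractional $x$-coordinates. So $h\ge f\ge g^*-2m-1$ at the vertices, and this lower bound for $h$ extends to all of $P'$.

From function values of accuracy $\eta/L$, compute a rational affine function $\tilde h$ within $\eta$ of $h$ on $P'$. Then
$$g^*-2m-2\le\tilde h\le g^*+1\qquad\text{on }P'.\tag{4.3}$$

Choose a rational matrix $V$ with $r$ independent rows, $1\le r\le m+2$. Its row space is to contain the rows of $A$ and the $x$-gradients of $g$ and $\tilde h$, all in the new variables. After multiplication by the inverse of a spanner, $|V|\le2$ and the unit vectors are among the columns. The construction has two properties.

**(P1)** If $(x^0,y)\in P'$, $x\in[0,1]^n$ and $Vx=Vx^0$, then $(x,y)\in P'$ and $\tilde h(x,y)=\tilde h(x^0,y)$.

**(P2)** Every $x_i$ takes both values 0 and 1 on $P'$.

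**Lemma 4.2.** *Let $x\in[0,1]^n$ be rational with at most $m$ fractional coordinates. Let $(x^0,y^0)\in P'$ be rational with $|Vx-Vx^0|\le\delta$. In time polynomial in $H^r$ and the length of the data, one can find $(x',y')\in P'$ with*
$$f(x',y')\ge\tilde h(x^0,y^0)-\sum_i\psi_i(x_i)-O(\eta^\alpha).$$

*Proof.* Reflect variables so that $x_i\le1/2$ for all $i$, and change the signs of rows of $V$ so that the unit vectors are again columns. The set
$$\{V\bar x-Vx^1\mid\bar x\in[0,1]^n,\ (x^1,y^1)\in P'\}$$
is convex. By (P2) it contains every $\pm v_i$: take $x^1$ with $x^1_i$ at one bound, and move that coordinate to the other bound. It therefore contains $-\mathbf 1/r$.

By linear programming find $\bar x$ and $(x^1,y^1)$ with $V\bar x-Vx^1=-\mathbf 1/r$. Passing to a vertex with $V\bar x$ fixed, we may assume that $\bar x$ has at most $r$ fractional coordinates.

Let $I_0$ consist of $r$ indices carrying the unit vectors and the indices at which $x$ or $\bar x$ is fractional. It has at most $2r+m$ members, and $x$ vanishes outside it. Apply Lemma 4.1 to $S=\{i\notin I_0\mid\bar x_i=1\}$, obtaining $\tau$ and $\xi$. Let $x''$ equal $\xi$ on $S$ and $(1-\tau)x+\tau\bar x$ elsewhere. Put
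$$(x^\tau,y')=(1-\tau)(x^0,y^0)+\tau(x^1,y^1)\in P'.$$
By (4.1),
$$Vx^\tau-Vx''=\frac\tau r\mathbf 1+O(\delta).$$

Since $\tau\ge H\delta$ and $H$ is large, the entries of this vector lie in $[0,2\tau]$. Add them to the $r$ coordinates of $x''$ that carry the unit vectors. These coordinates were at most $1/2+\tau$, so the result $x'$ lies in the cube, and $Vx'=Vx^\tau$. By (P1) and (4.3), $(x',y')\in P'$ and
$$\tilde h(x',y')\ge\tilde h(x^0,y^0)-(2m+3)\eta.$$

On $I_0$ we have $|x_i'-x_i|\le3\eta$. Outside $I_0$ at most $r+1$ coordinates of $x'$ are fractional, each within $O(\eta)$ of a bound. So (2.3) gives $\sum_i\psi_i(x'_i)\le\sum_i\psi_i(x_i)+O(\eta^\alpha)$. Together with $|h-\tilde h|\le\eta$, this proves the lemma. ∎

**Algorithm 2. The Approximation Scheme**

**Step 0.** Put $H=\lceil(C/\varepsilon)^{1/\alpha}\rceil$ with $C$ sufficiently large. Construct $P'$, $\tilde h$ and $V$. Put $K=10r^2/\delta$ and $\sigma'=1/(3mK)$.

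**Step 1.** Divide $[-2,2]^r$ into cells of side $\sigma'$. For each $t\in\{0,\sigma',\dots,1\}$ and each $i$, compute $\tilde\psi_i(t)$ within $\eta$ of $\psi_i(t)$. For each $t$ and each cell, list the $m$ indices with columns in that cell and smallest $\tilde\psi_i(t)$. List all of them if there are fewer than $m$.

**Step 2.** Form all *candidates*. A candidate consists of a set $F$ of at most $m$ indices, grid values $t_i$ such that each $i\in F$ is listed for $t_i$, and a multiple $\zeta$ of $\eta$ in $[g^*-2m-3,\,g^*+1]$. Its *score* is $\zeta-\sum_{i\in F}\tilde\psi_i(t_i)$.

**Step 3.** For each candidate, run Algorithm 1 on the columns outside $F$, with
$$W=\{Vx^0\mid(x^0,y^0)\in P',\ \tilde h(x^0,y^0)\ge\zeta\}-\sum_{i\in F}t_iv_i.$$

**Step 4.** Among the successful candidates take one of largest score. Let $x$ consist of its values $t_i$ and the returned 0–1 point. Find $(x^0,y^0)\in P'$ with $\tilde h(x^0,y^0)\ge\zeta$ and $|Vx-Vx^0|\le\delta$. Return the point given by Lemma 4.2.

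**Theorem 4.3.** *Let $\mathcal F$ be $\theta$-balanced, let $\alpha$ be as in (2.3), and let $0<\varepsilon\le1/2$. For every instance over $\mathcal F$ with $\operatorname{rank}A\le m$, Algorithm 2 returns a rational point of $P$ with*
$$f\ge f^*-\varepsilon d$$
*in time $(C/\varepsilon)^{O(m^6/\alpha)}L^{O(1)}$, where $C$ depends only on $m$. The total number of nodes is at most $(C/\varepsilon)^{O(m^6/\alpha)}$, independently of $n$.*

*Proof.* Since $f$ is convex, it has a maximizer $(x^*,y^*)$ at a vertex of $P$. This point lies in $P'$. A coordinate at an original bound is also at a new bound, so $x^*$ has at most $m$ fractional coordinates in the new scale. Let $F$ be their index set, and round them to grid values $t_i$. This changes $Vx^*$ by at most $2m\sigma'$.

Suppose some $i\in F$ is not listed for $t_i$. Then the list for its cell has $m$ members, so one of them, say $j$, is outside $F$. Exchange the values of coordinates $i$ and $j$, and replace $i$ by $j$ in $F$. This changes the image under $V$ by at most $\sigma'$, and does not increase $\sum_{i\in F}\tilde\psi_i(t_i)$. After at most $m$ exchanges all members of $F$ are listed. The total change of the image is at most $3m\sigma'=1/K$.

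Let $\zeta$ be the largest multiple of $\eta$ not exceeding $\tilde h(x^*,y^*)$. By (4.3) we have obtained a candidate, and by Theorem 3.3 it is successful. By (2.3) and $\sigma'\le\eta$, its score is at least $f^*-O(\eta^\alpha)$.

The candidate chosen in Step 4 has at least this score. The point $(x^0,y^0)$ exists because $10r^2/K=\delta$. Lemma 4.2 then gives a feasible point of value at least $f^*-O(\eta^\alpha)\ge f^*-\varepsilon$.

There are $(CK)^{O(m^2)}$ candidates, and $K=O(1)\cdot H^{O(m^2)}$. The bounds on nodes and time follow from Theorem 3.3 and Lemma 4.2. ∎

Theorems 2.3 and 4.3 together give the dichotomy. We add two remarks.

First, for rational quadratic terms Theorem 4.3 also gives error at most $\varepsilon(f^*-\min_Pf)$, which is the criterion of [16]. Reduce each interval to the range of its variable on $P$ before starting. Then there are feasible points with $x_i=0$ and with $x_i=1$. Their average value exceeds the value at their midpoint by at least $d_i$, so $d\le f^*-\min_Pf$.

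Second, the general form of the running time is necessary for any family that has a shape. Every shape satisfies $\varphi(t)\ge\min(t,1-t)$. Maximize $-\sum_i\varphi(x_i)$ subject to integer equations $Ax=b$. If a 0–1 solution exists, rounding a point with error at most $1/(3|A|)$ produces one. Hence time polynomial in $L$ and $\log(1/\varepsilon)$ would solve subset sum. Likewise, time $C(m)(L/\varepsilon)^{O(1)}$ would make $m$-dimensional subset sum with unary entries fixed-parameter tractable, and this problem is W[1]-hard with parameter $m$ [8]. For quadratic terms both reductions are uniform.

## 5. Random Test Problems

The tests in [17] use
$$f_i(x_i)=\tfrac12a_ix_i^2+b_ix_i+c_i,\qquad0\le x_i\le1,\tag{5.1}$$
with $a_i$ uniform on $[1,2]$ and $b_i$ uniform on $[-1,1]$. We take all coefficients independent. In the notation of (2.1), $d_i=a_i/8$ and $s_i=a_i/2+b_i$.

The constraint used there is $\sum_ix_i=1$. All vertices are then 0–1 vectors, so a vertex solution of the first linear program is already optimal. We examine other constraints analytically. The first result adapts the parity argument of Jeroslow [10].

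**Theorem 5.1.** *Take (5.1) with $n$ odd and the constraint $\sum_ix_i=n/2$. Consider finite trees in which each branching cuts one interval in two, and each leaf is infeasible or has chord bound at most $f^*+1/16$. With probability tending to 1, every such tree has at least $2^q$ leaves, where $q=\lfloor\sqrt n/25\rfloor$.*

*Proof.* Every vertex has a coordinate equal to $1/2$, so $f^*\le g^*-1/8$. Order the slopes decreasingly and write $n=2k+1$. The point $\bar x$ with $k$ ones, then $1/2$, then zeros maximizes $g$.

Call the indices $k+1-q,\dots,k+1+q$ the *core*. The slopes have density $1/2$ near their median. By Chebyshev's inequality for uniform spacings, the core slopes differ by at most $10q/n$ with probability tending to 1. In that event, every feasible point that agrees with $\bar x$ outside the core has
$$g\ge g^*-30q^2/n>f^*+1/16.$$

Walk down the tree, keeping a *mark* in $\{0,1\}$ for some variables. Variables outside the core are marked with $\bar x_i$ from the start. When a core variable is cut for the first time, choose a child by a fair coin, and mark the variable with the endpoint 0 or 1 retained by that child. When a marked variable is cut, follow its mark.

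As long as at most $q$ core variables are marked, the unmarked ones can be chosen to satisfy the constraint with all marked variables at their marks. At this point the overestimator of the node equals $g$, so the node is not a leaf. Each leaf is therefore reached with probability at most $2^{-q}$. ∎

Thus no choice of subdivision rule, including LDB and $\omega$-subdivision, makes the plain rectangular algorithm polynomial on these problems. Algorithm 2 leads to an exact solution with high probability, for any fixed number of equations. The argument is a continuous form of the isolation idea of Beier and Vöcking [3].

**Theorem 5.2.** *Fix $m$ and a balanced family. Let $P=\{x\in[0,1]^n\mid Ax=b\}$ be any nonempty rational polytope with $m$ equations. Let the shapes and the numbers $d_i\le1$ be arbitrary. Let the $s_i$ be independent, with absolute values and densities bounded by $\Lambda\ge1$. For $0<p<1$, in time polynomial in $\Lambda$, $1/p$ and the length of $A,b$, one can compute a list of at most $(n+1)^m$ vertices which contains a global maximizer with probability at least $1-p$.*

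*Proof.* Put $\gamma=p/(4\Lambda n)$ and $\varepsilon=\gamma/8$. Truncate the $s_i$ and $d_i$ so that $f$ changes by at most $\varepsilon/4$. Theorem 4.3, with accuracy $\varepsilon/2$, gives a point $x$ which is $\varepsilon$-optimal for the true objective.

Let $\Phi(s)$ be the optimal value. In each $s_i$ it is convex, with slopes in $[0,1]$. Hence
$$\Delta_i=\Phi(s+\gamma e_i)+\Phi(s-\gamma e_i)-2\Phi(s)$$
is nonnegative and has integral at most $\gamma^2$ over $s_i\in\mathbb R$. By Markov's inequality, all $\Delta_i<\gamma/4$ with probability at least $1-4n\Lambda\gamma=1-p$.

Every $\varepsilon$-optimal point $x'$ satisfies $\Phi(s\pm\gamma e_i)\ge\Phi(s)-\varepsilon\pm\gamma x'_i$. On the above event, an optimal vertex $x^*$ therefore has
$$|x_i-x_i^*|\le(\Delta_i+2\varepsilon)/\gamma<1/2\qquad\text{for all }i.$$
So rounding $x$ recovers all integral coordinates of $x^*$. For each set of at most $m$ independent columns, fix the other coordinates at their rounded values and solve $Ax=b$. The feasible solutions obtained include $x^*$. ∎

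After conditioning on the $a_i$, this theorem applies to (5.1) with $\Lambda=2$.

## 6. Conclusion

For constraints of fixed rank $m\ge2$, the position of the LDB cut point determines the approximability of separable concave programming, in the model of Section 2 and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Balanced families admit an exactly feasible, fully polynomial scheme whose number of nodes does not depend on the dimension. For all other families, the guarantee of the chord relaxation is optimal up to a constant factor.

The exponent in Theorem 4.3 is large, and we make no claim about practical performance. It remains open to find the best exponent, to classify the families when $m=1$, and to locate the exact threshold between $\lfloor m/2\rfloor d$ and $md$ for each unbalanced family.
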